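# Last-Iterate Convergence in Contextual Zero-Sum Games via Off-Policy Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated two-player zero-sum games in which each player sees a random, possibly private context, takes one of $K$ actions, and observes only the resulting reward. Each player is compared with an arbitrary class of $N$ policies. No-regret learning finds an equilibrium of such a game on average, but the strategies actually in use may never converge. We give an algorithm whose current strategies have duality gap $\tilde O(\sqrt{K\log N/t})$ in every round $t$, which is optimal up to logarithmic factors. Earlier techniques give either a $t^{-1/3}$ rate or a polynomial dependence on $N$. The players randomize independently, exchange one number per round, and need no model of the rewards. A second version attains the same rate through a supervised learning oracle, given unlabeled contexts.

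## 1 Introduction

Learning from comparisons, as in ranker evaluation [12] and language model alignment [18], is naturally posed as a zero-sum game. A context arrives, two actions are chosen, and the learner sees which one did better. The target is an equilibrium, that is, a randomized policy that no policy in a given class can beat. Games of incomplete information have the same form, with a private context for each player.

The usual approach is to run two no-regret algorithms against each other. With $K$ actions and $N$ policies, the *average* of their strategies approaches equilibrium at the rate $\sqrt{K\log N/t}$ [12]. The strategies themselves can cycle [17], so the system facing users may be easy to beat on every single day. We would like the strategy *being played* to approach equilibrium, a property known as last-iterate convergence.

Playing the average does not immediately solve the problem. The data then come from the average, while the no-regret algorithms need feedback on their own iterates. Importance weighting corrects the mismatch, but it must correct for both players, and its variance can grow with the number of action *pairs*. Reserving separate rounds for learning avoids this variance but slows the rate to $t^{-1/3}$.

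In this paper we show that last-iterate convergence with a policy class costs only logarithmic factors. Our contributions are as follows.

1. We develop an algorithm, PACE, whose strategies have duality gap $\tilde O(\sqrt{K\log(N/\delta)/t})$ in all rounds simultaneously, with probability $1-\delta$. Here $\tilde O$ hides factors polylogarithmic in $t$. The policy classes and the joint distribution of contexts and rewards are arbitrary. A lower bound matches this rate up to logarithms.

2. We implement PACE with a supervised learning oracle and unlabeled contexts. Round $t$ uses $O(t)$ oracle calls and expected time polynomial in $t$ and $K$. The rate is worse by one logarithmic factor.

3. For contextual dueling bandits, we obtain $\tilde O(\sqrt{KT\log N})$ regret against a comparator policy that may change in every round, without realizability. In particular, the best-response regret [22] of $K$-armed dueling bandits is $\tilde O(\sqrt{KT})$.

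Table 1 compares these results with existing approaches.

| Algorithm | Duality gap | Holds for | Access to policies |
|---|---|---|---|
| PACE (Thm. 1) | $\sqrt{K\log N/t}$ | every round | enumeration |
| PACE (Thm. 3) | $\sqrt{K\log N/t}$ | every round | oracle, unlabeled contexts |
| Sparring Exp4.P [12] | $\sqrt{K\log N/t}$ | average strategy | enumeration |
| $\epsilon$-greedy, sparring | $(K\log N/t)^{1/3}$ | every round | enumeration |
| $\epsilon$-greedy, uniform | $(K^2\log N/t)^{1/3}$ | every round | oracle |
| Policies as actions [15] | $\mathrm{poly}(N)/\sqrt t$ | every round | enumeration |

*Table 1: Rates for arbitrary policy classes, omitting logarithms in $t$. The $\epsilon$-greedy rows run the explore-first procedures of [12] on a fraction of the rounds, selected by a shared coin.*

**Related work.** Last-iterate convergence with bandit feedback has mostly been studied without policy classes. For matrix games, Cai et al. [8] obtain a $t^{-1/8}$ rate. Fiegel et al. [13] show that $t^{-1/4}$ is the best possible when players see only their own rewards and cannot communicate, so some information about the opponent is needed for our rate. Hait et al. [15] obtain near-optimal convergence in matrix games when the opponent's action is observed. The device of playing a running average, while feeding a no-regret learner reconstructed feedback, appears in Cai et al. [9], where it gives $t^{-1/5}$ under bandit feedback.

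Dudík et al. [12] introduce contextual dueling bandits with policy classes. Saha and Krishnamurthy [22] define best-response regret, in which the comparator responds anew in every round. They obtain $\sqrt T$ bounds under realizability and leave oracle-efficient agnostic learning open. Without contexts, their reduction gives $\tilde O(\sqrt{K^3T})$, and optimistic algorithms that estimate every matrix entry give $\tilde O(K\sqrt T)$ [5, 22, 25].

Our analysis uses several known tools. We maintain a two-player form of the constraint of [2, 11], which bounds the variance of each policy by its regret. As Krishnamurthy et al. [16] do for semibandits, we impose it on the marginal probabilities of the components of a joint action. Our multiplicative update is that of Prod [10], and the same logarithmic transform is used in off-policy estimation [23]. Clipped density ratios against a running mixture appear in online reinforcement learning [3].

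The oracle implementation combines random playout [19] with Poissonization [14]. Access to unlabeled contexts is customary for playout methods [20, 24] and is also assumed in the recent near-optimal algorithm for adversarial contextual bandits [6]. Our main new ingredient is a penalty that keeps a no-regret learner covered by its own average at every context.

## 2 Preliminaries

There are two players $i\in\{1,2\}$, a context space $\mathcal X$, and $K\ge2$ actions for each player. Player $i$ has a class $\Pi^i$ of at most $N$ policies $\mathcal X\to[K]$. A *strategy* $\sigma$ assigns a distribution $\sigma(\cdot\mid x)$ over actions to each context. We identify a distribution $P$ over policies with the strategy $P(a\mid x)=\sum_\pi P(\pi)\mathbf 1(\pi(x)=a)$.

The game is an unknown distribution $\mathcal D$ over triples $(x^1,x^2,M)$, where $M\in[0,1]^{K\times K}$. Each round proceeds as follows.

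1. Each player fixes a strategy $\sigma^i$ based on the past.
2. Nature draws a fresh triple from $\mathcal D$ and shows $x^i$ to player $i$.
3. The players independently draw $a^i\sim\sigma^i(\cdot\mid x^i)$.
4. Player 1 receives and observes the reward $M(a^1,a^2)$, and player 2 the reward $1-M(a^1,a^2)$.
5. Each player may send one number to the other.

Let $R^i(\sigma^i,\sigma^{-i})$ be the expected reward of player $i$, where $-i$ denotes the opponent. We extend $R^i$ linearly to strategies of total mass less than one. The *duality gap* of a pair $\sigma=(\sigma^1,\sigma^2)$ is
$$
\mathrm{Gap}(\sigma)=\sum_{i=1}^2\max_{\pi\in\Pi^i}R^i(\pi,\sigma^{-i})-1 .
$$
For mixtures of policies, it is nonnegative and vanishes exactly at equilibria. We write $\mathrm{Gap}_t$ for the gap of the pair played in round $t$.

**Example 1.** In contextual dueling bandits [12], the players share the context and the class $\Pi$. A duel between $a$ and $b$ has an outcome in $\{-1,1\}$ with mean $F(a,b)$, where $F$ is a random skew-symmetric matrix drawn along with $x$. After rescaling outcomes to $\{0,1\}$,
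$$
\mathrm{Gap}(\sigma)=\frac12\sum_{i=1}^2\max_{\pi\in\Pi}\ \mathbb E_{(x,F),\,a\sim\sigma^i(\cdot\mid x)}\big[F(\pi(x),a)\big].
$$
With a single context and $\Pi=[K]$, the sum $\sum_t\mathrm{Gap}_t$ upper bounds the best-response regret of [22].

A supervised learning oracle, or *argmax oracle* (AMO), takes a dataset of triples $(x_k,a_k,u_k)$ with real weights $u_k$. It returns a policy maximizing $\sum_ku_k\mathbf 1(\pi(x_k)=a_k)$, with ties broken by any fixed rule.

Finally, for $0<\mu\le1/(2K)$, we define the smoothed strategy and the variance proxy
$$
Q^\mu(a\mid x)=(1-K\mu)Q(a\mid x)+\mu,\qquad 
V_\mu(\pi,Q)=\mathbb E_x\left[\frac1{Q(\pi(x)\mid x)+\mu}\right].
$$
The expectation is over the context of the player who owns $\pi$ and $Q$.

## 3 Convergence with enumerable policies

PACE (Playing the Average with Covered Estimates) is displayed in Algorithm 1. We describe one player and mark the opponent's quantities with a prime.

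The algorithm runs in epochs of length $n=2^m$. Within an epoch, a *policy learner* proposes distributions $P_1,\dots,P_n$ over policies. The player mixes each proposal into its current strategy with weight $1/(2n)$.

To evaluate policies against the proposal $P_j$, the opponent must reweight the player's action. The variance of this weight is large when $P_j$ concentrates on actions that earlier proposals rarely used. We therefore discard a fraction $h_j$ of the mass on such actions and charge the learner for the discarded mass. For each context $x$, define recursively
$$
\begin{aligned}
W_j(a\mid x)&=1+\sum_{k\le j}P_k(a\mid x), &
\beta_j(x)&=1+\frac1{2m}\sum_{k<j}\ell_k(x),\\
h_j(a\mid x)&=\min\left\{1,\ \beta_j(x)\frac{P_j(a\mid x)}{W_j(a\mid x)}\right\},\quad &
\ell_j(x)&=\sum_aP_j(a\mid x)\,h_j(a\mid x).
\end{aligned}\tag{1}
$$
The retained part of the proposal is $\tilde P_j=(1-h_j)P_j$, and $\ell_j(x)$ is the discarded mass. The learner's reward is supplemented by
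$$
c_j(a\mid x)=2\big(1-h_j(a\mid x)\big)+\frac{4\mu}{P_j(a\mid x)+\mu}\ \in[0,6].\tag{2}
$$
The first term implements the charge. The second is an exploration bonus, which controls the variance in the *next* epoch.

> **Algorithm 1: PACE (one player)**
>
> **Input:** failure probability $\delta$, a policy learner, and its overhead parameters $\kappa_m$.
>
> Let $Q$ be a point mass on any policy. For epochs $m=1,2,\dots$:
>
> 1. Set $n=2^m$, $\ d=\ln(16m^2N/\delta)$, $\ \mu=\min\big\{\frac1{2K},\,16\kappa_m m\sqrt{d/(Kn)}\big\}$, and $\eta=\mu/(240\kappa_m m^2)$.
> 2. If $\mu=1/(2K)$, play $Q^\mu$ for $n$ rounds and move to the next epoch.
> 3. Set $Q_0=Q$ and $G_0\equiv0$. For $j=1,\dots,n$:
>    - Obtain $P_j$ from the learner. Set $Q_j=(1-\frac j{2n})Q_0+\frac1{2n}\sum_{k\le j}P_k$ and $\sigma_j=Q_j^\mu$.
>    - Observe $x_j$, play $a_j\sim\sigma_j(\cdot\mid x_j)$, and observe the reward $r_j$.
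>    - Send $\rho_j=\tilde P_j(a_j\mid x_j)/\sigma_j(a_j\mid x_j)$ and receive $\rho'_j$.
>    - Set $y_j=\big(\rho'_jr_j+c_j(a_j\mid x_j)\big)/\sigma_j(a_j\mid x_j)$.
>    - Set $G_j(\pi)=G_{j-1}(\pi)+\ln(1+\eta y_j)\,\mathbf 1(\pi(x_j)=a_j)$.
> 4. Set $Q=Q_n$.

When the class can be enumerated, we use exponential weights as the learner: $P_j(\pi)\propto\exp(G_{j-1}(\pi))$.

**Theorem 1.** *Suppose both players run PACE with exponential weights and $\kappa_m=2$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $t\ge1$,*
$$
\mathrm{Gap}_t=O\left(\ln(4t)\sqrt{\frac{K\ln\big(N\ln(4t)/\delta\big)}{t}}\right).
$$

The next proposition shows that this rate cannot be improved beyond logarithms, even by a central learner controlling both players.

**Proposition 2.** *Let $N\ge K$, $L=\lfloor\ln N/\ln K\rfloor$, and $t\ge KL$. For every algorithm there is a game in which $\mathrm{Gap}_t\ge\frac1{48}\sqrt{KL/t}$ with probability at least $1/8$.*

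Summing Theorem 1 over rounds gives $\sum_{t\le T}\mathrm{Gap}_t=\tilde O(\sqrt{KT\log(N/\delta)})$. By Example 1, this proves the dueling bandit bounds stated in the introduction. For a matrix game we have $N=K$, so the gap is $\tilde O(\sqrt{K\log(K/\delta)/t})$ and each round takes $O(K)$ time.

In Theorem 1, a player does not need the opponent's context, action, or policy class. The message $\rho_j$ can be shortened to two bits in expectation (Appendix A.4). No message is needed if the classes and initial policies are public and the contexts and actions are revealed after each round, since each player can then compute $\rho_j'$. This covers dueling bandits and matrix games with observed actions.

## 4 Convergence with an optimization oracle

We next replace exponential weights by a learner that accesses policies only through AMO. In this section, one procedure runs both players and can draw unlabeled pairs $z=(x^1,x^2)$ from their marginal distribution $\mathcal D_z$. This holds in a Bayesian game with a known prior over types, and in preference learning with a supply of unlabeled prompts. Rewards are still observed only through play.

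The learner perturbs $G_{j-1}$ with fictitious examples that stand in for the rest of the epoch. The size of future updates depends on future proposals, so it is unknown. However, Eq. (1) ensures that their *total* second moment at each context and action is at most
$$
v(a\mid x)=\frac{240\,nm^2}{Q_0(a\mid x)+\mu},\tag{3}
$$
which is known when the epoch starts. We begin with enough noise to cover this budget and remove noise as the budget is spent.

Specifically, let $w_j=(\rho_j'+6)/\sigma_j(a_j\mid x_j)$. This is an upper bound on $y_j$ that does not involve the reward. Let
$$
\mathcal S=\{\eta2^k: k=0,1,2,\dots\}\cap(0,2m],
$$
and let $s_j$ be the smallest element of $\mathcal S$ that is at least $\ln(1+\eta w_j)$. Let $\lambda_j(z,a,s)$ be the probability that $(a_j,s_j)=(a,s)$ if the contexts in round $j$ are $z$. It can be computed once both proposals for round $j$ are fixed. Writing $x$ for the player's own component of $z$, define
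$$
\nu_j(z,a,s)=\frac{8\eta^2v(a\mid x)}{s^2}-\sum_{k\le j}\lambda_k(z,a,s).\tag{4}
$$
Appendix B shows that $s_j$ is well defined and that $\nu_j>0$. All Poisson intensities are densities with respect to $\mathcal D_z$ times counting measure.

> **Algorithm 2: Playout learner (round $j$ of an epoch)**
>
> Repeat independently $n$ times:
>
> 1. Start with the examples $(x_k,a_k,\ln(1+\eta y_k))$ for $k<j$.
> 2. Draw a Poisson process of intensity $\nu_{j-1}$. For each point $(z,a,s)$, add $(x,a,\pm8s)$ with an independent uniform sign.
> 3. Draw a Poisson process of intensity $8\eta^2v(a\mid x)/m$. For each point $(z,a)$, add $(x,a,-16m)$.
> 4. Call AMO on the resulting dataset.
>
> Return the empirical distribution $P_j$ of the $n$ policies found.

**Theorem 3.** *Suppose both players run PACE with the playout learner and $\kappa_m=25m$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $t\ge1$,*
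$$
\mathrm{Gap}_t=O\left(\ln^2(4t)\sqrt{\frac{K\ln\big(N\ln(4t)/\delta\big)}{t}}\right).
$$
*Round $t$ uses at most $t+1$ oracle calls per player. The expected dataset sizes, number of unlabeled contexts, and running time are polynomial in $t$ and $K$.*

The running time counts arithmetic operations, elementary random draws, and evaluations of policies returned by the oracle at unit cost. Proposition 2 also applies here, because its context distribution is known.

## 5 Proof sketches

We outline both arguments here. Complete proofs are in the appendices.

**Proof of Theorem 1.** The penalty in Eq. (1) has two deterministic properties, valid at every context. First, the total penalty on any fixed action is at most half the learner's own total penalty, plus $m$. A no-regret learner therefore pays for all of the mass that it discards. When the two players' regret bounds are added, these payments cancel the bias caused by discarding.

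Second, the weights $\rho_j$ have average second moment $O(m^2)$, with no dependence on $K$. The growing multiplier $\beta_j$ makes this true at each context separately. That matters because this moment multiplies the other player's inverse propensity, at a context that may be correlated with this one.

The remaining estimation error for a policy $\pi$ is $\mu V_\mu(\pi,Q_0)+O(K\mu)$ per round. We control it through the strengthened gap
$$
\Gamma_\mu(Q)=\sum_{i=1}^2\max_{\pi\in\Pi^i}\Big\{R^i(\pi,Q^{-i})+\mu V_\mu(\pi,Q^i)\Big\}-1.\tag{5}
$$
When $\Gamma_\mu(Q_0)$ is small, every policy with a large variance does poorly against $Q_0$. At least half of each $Q_j$ is $Q_0$, so this slack absorbs the estimation error. The bonus in Eq. (2) rebuilds the slack, giving $\Gamma_\mu(Q_n)\le\frac12\Gamma_\mu(Q_0)+7K\mu$.

**Proof of Theorem 3.** Only the learner's regret bound changes. We use the expected perturbed maximum as a potential. A real update raises it by a linear term and a curvature term. Removing the noise that represents this round lowers it by at least twice the expected curvature term. The amount removed depends on the proposal itself, and we break this circularity by showing that consecutive Poisson processes are close in total variation.

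## 6 Discussion

We have shown that, in contextual zero-sum games with arbitrary policy classes, the strategies in use can approach equilibrium at the minimax rate up to logarithms. This holds with independent play and, given unlabeled contexts, with oracle access to the policies. We leave two questions open.

1. Can Theorem 3 be proved without unlabeled contexts? The analogous assumption was recently removed for online classification [7].
2. Does the penalty in Eq. (1) extend to Markov or extensive-form games, where play changes the distribution of contexts?

## A Proof of Theorem 1

We analyze PACE for both choices $\kappa_m=2$ and $\kappa_m=25m$. Write $\mu_m$ and $d_m$ for the parameters of epoch $m$. Let $\delta_m=\delta/(16m^2)$, so that $d_m=\ln(N/\delta_m)\ge2$.

Call an epoch *active* if $\mu_m<1/(2K)$, or equivalently if $n>1024\kappa_m^2m^2dK$. In an active epoch,
$$
m\ge15,\qquad \ln(1+n)\le m,\qquad \mu\ge\frac1n,\qquad nK\mu=16\kappa_m m\sqrt{dKn}.\tag{6}
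$$
We also have, for all $m$,
$$
\mu_{m+1}\le\mu_m\le\sqrt2\,\mu_{m+1}.\tag{7}
$$
The right inequality holds because $\kappa_m m\sqrt{d_m}$ is increasing. The left is immediate if epoch $m$ is inactive. If it is active, then $d_{m+1}\le(1+1/m)d_m$ gives $\mu_{m+1}/\mu_m\le(16/15)^{5/2}/\sqrt2<1$.

Until Lemma 9, we fix an active epoch and condition on all earlier epochs. Let $\mathbb E_j$ denote expectation given everything that precedes the draw of the contexts $z_j$ in round $j$, including both proposals for that round. A quantity determined by this information is *predictable*.

### A.1 Coverage

**Lemma 4.** *For any sequence of proposals, any context $x$, any action $a$, and any $\tau\le n$,*
$$
\text{(a)}\quad 2\sum_{j\le\tau}h_j(a\mid x)\le 2m+\sum_{j\le\tau}\ell_j(x),
\qquad\quad
\text{(b)}\quad\sum_{j\le n}\sum_b\frac{\tilde P_j(b\mid x)^2}{W_j(b\mid x)}\le3m^2 .
$$

*Proof.* We suppress $x$ and set $W_0=1$. Since $1-1/u\le\ln u$,
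$$
\sum_{j\le\tau}\frac{P_j(a)}{W_j(a)}\le\sum_{j\le\tau}\ln\frac{W_j(a)}{W_{j-1}(a)}\le\ln(1+n)\le m .
$$
The multipliers are nondecreasing, so $\sum_{j\le\tau}h_j(a)\le m\beta_\tau\le m+\frac12\sum_{j\le\tau}\ell_j$. This is (a).

For (b), we claim that $\tilde P_j(b)^2/W_j(b)\le P_j(b)h_j(b)/\beta_j$. If $h_j(b)=1$, the left side is zero. Otherwise, the right side equals $P_j(b)^2/W_j(b)$. Next, $\ell_j\le1\le\beta_j$ gives $\beta_{j+1}\le\frac32\beta_j$. The sum in (b) is therefore at most
$$
\sum_{j\le n}\frac{\ell_j}{\beta_j}
=2m\sum_{j\le n}\frac{\beta_{j+1}-\beta_j}{\beta_j}
\le3m\sum_{j\le n}\frac{\beta_{j+1}-\beta_j}{\beta_{j+1}}
\le3m\ln\beta_{n+1}\le3m^2 .\qquad\blacksquare
$$

Let $e_j(\pi)=\mathbf 1(\pi(x_j)=a_j)$. Define the mean gain $g_j(\pi)=\mathbb E_j[y_je_j(\pi)]$, extended linearly to distributions over policies. Let $v(\pi)=\mathbb E_x[v(\pi(x)\mid x)]$, with $v$ from Eq. (3). Recall that $0\le y_j\le w_j=(\rho'_j+6)/\sigma_j(a_j\mid x_j)$.

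**Lemma 5.** *The mean gains satisfy*
$$
g_j(\pi)=R(\pi,\tilde P_j')+\mathbb E_x\big[c_j(\pi(x)\mid x)\big].\tag{8}
$$
*Moreover, along every history, for every fixed pair of contexts $z$ and action $a$,*
$$
\sum_{j\le n}\mathbb E_j\big[w_j^2\,\mathbf 1(a_j=a)\ \big|\ z_j=z\big]\le v(a\mid x).\tag{9}
$$
*Consequently, $\sum_{j\le n}\mathbb E_j[y_j^2e_j(\pi)]\le v(\pi)$ for all $\pi$.*

*Proof.* Given the contexts and the reward matrix, the two actions are independent. Let $r(a,b)$ be the player's reward when it plays $a$ and the opponent plays $b$. The conditional mean of $y_j\mathbf 1(a_j=a)$ is then
$$
\sum_b\tilde P'_j(b\mid x')\,r(a,b)+c_j(a\mid x)\ \in[0,7].\tag{10}
$$
Taking $a=\pi(x)$ and averaging proves Eq. (8).

Since $1-K\mu\ge\frac12$, $Q_j\ge\frac12Q_0$, and $\mu\ge1/n$, both players satisfy
$$
\sigma_j\ge\frac{Q_0+\mu}4\qquad\text{and}\qquad\sigma_j\ge\frac{W_j}{4n}.
$$
Apply the second bound and Lemma 4(b) to the opponent:
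$$
\sum_{j\le n}\mathbb E_j[\rho_j'^2\mid z_j=z]=\sum_{j\le n}\sum_b\frac{\tilde P'_j(b\mid x')^2}{\sigma'_j(b\mid x')}\le12nm^2 .
$$
Also $\mathbb E_j[\rho_j'\mid z_j=z]\le1$, so
$$
\sum_{j\le n}\mathbb E_j[(\rho'_j+6)^2\mid z_j=z]\le12nm^2+48n\le60nm^2.\tag{11}
$$
By independence, the $j$th term of Eq. (9) equals $\mathbb E_j[(\rho'_j+6)^2\mid z_j=z]/\sigma_j(a\mid x)$. The first bound on $\sigma_j$ now gives Eq. (9). The last claim follows by setting $a=\pi(x)$ and integrating over $z\sim\mathcal D_z$. $\blacksquare$

### A.2 Regret of the policy learner

**Lemma 6.** *Let $\hat P_j$ be any predictable sequence of distributions over policies. Each of the following holds with probability at least $1-\delta_m$, simultaneously for all $\tau\le n$:*
$$
\eta\sum_{j\le\tau}g_j(\pi)\le G_\tau(\pi)+\eta^2v(\pi)+d\quad\text{for all }\pi,\tag{12}
$$
$$
\sum_{j\le\tau}\ln\big(1+\eta y_j\hat P_j(a_j\mid x_j)\big)\le\eta\sum_{j\le\tau}g_j(\hat P_j)+\ln(1/\delta_m).\tag{13}
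$$

*Proof.* For Eq. (12), let $X_j=-\ln(1+\eta y_je_j(\pi))$, so that $\sum_{j\le\tau}X_j=-G_\tau(\pi)$. Since $1/(1+u)\le1-u+u^2$ for $u\ge0$,
$$
\mathbb E_je^{X_j}-1\le-\eta g_j(\pi)+\eta^2\,\mathbb E_j[y_j^2e_j(\pi)].
$$
Apply Lemma 11(a) with failure probability $\delta_m/N$, then Lemma 5 and a union bound over $\pi$.

For Eq. (13), let $X_j$ be the $j$th term on its left side. Then $\mathbb E_je^{X_j}-1=\eta g_j(\hat P_j)$, and Lemma 11(a) applies again. $\blacksquare$

We say that a learner *has overhead* $\kappa_m$ if the following holds whenever PACE is run with these parameters. In each active epoch, with probability at least $1-4\delta_m$, for all $\pi$ and all $\tau\le n$,
$$
\sum_{j\le\tau}\big(g_j(\pi)-g_j(P_j)\big)\le\kappa_m\left(\eta v(\pi)+\frac d\eta+\sqrt{Kn}\right).\tag{14}
$$

**Lemma 7.** *Exponential weights has overhead $2$.*

*Proof.* Round $j$ multiplies $\sum_\pi e^{G(\pi)}$ by $1+\eta y_jP_j(a_j\mid x_j)$. Hence Eq. (13) with $\hat P_j=P_j$ gives
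$$
G_\tau(\pi)\le\ln N+\sum_{j\le\tau}\ln\big(1+\eta y_jP_j(a_j\mid x_j)\big)\le\eta\sum_{j\le\tau}g_j(P_j)+d .
$$
Together with Eq. (12), this bounds the regret by $\eta v(\pi)+2d/\eta$. $\blacksquare$

### A.3 From regret to the duality gap

**Lemma 8.** *If Eq. (14) holds for both players, then for all $\tau\le n$,*
$$
\mathrm{Gap}(Q_\tau)\le\Big(1-\frac\tau{2n}\Big)\Gamma_\mu(Q_0)+7K\mu,
\qquad\text{and}\qquad
\Gamma_\mu(Q_n)\le\frac12\Gamma_\mu(Q_0)+7K\mu .
$$

*Proof.* The choices of $\eta$ and $\mu$ give
$$
\kappa_m\eta v(\pi)=n\mu V_\mu(\pi,Q_0),\qquad \frac{\kappa_md}\eta=\frac{240}{256}\,nK\mu,\qquad\kappa_m\sqrt{Kn}\le nK\mu .
$$
So the right side of Eq. (14) is at most $n\mu V_\mu(\pi,Q_0)+2nK\mu$.

Fix $\pi^1\in\Pi^1$ and $\pi^2\in\Pi^2$, and let $\bar\ell^i_j=\mathbb E_x[\ell_j^i(x)]$. Rewards lie in $[0,1]$, so replacing $P_j^{-i}$ by $\tilde P_j^{-i}$ lowers any expected reward of player $i$ by an amount in $[0,\bar\ell_j^{-i}]$. Eq. (8) therefore gives
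$$
\begin{aligned}
g_j^i(\pi^i)&\ge R^i(\pi^i,P_j^{-i})-\bar\ell_j^{-i}+2-2\,\mathbb E_x\big[h^i_j(\pi^i(x)\mid x)\big]+4\mu V_\mu(\pi^i,P_j^i),\\
g_j^i(P_j^i)&\le R^i(P_j^i,P_j^{-i})+2-2\bar\ell_j^i+4K\mu .
\end{aligned}
$$
Substitute these into Eq. (14) and bound the sum of the $h_j^i$ terms by Lemma 4(a):
$$
\begin{aligned}
&\sum_{j\le\tau}\Big[R^i(\pi^i,P_j^{-i})-R^i(P_j^i,P_j^{-i})+4\mu V_\mu(\pi^i,P_j^i)+\bar\ell_j^i-\bar\ell_j^{-i}\Big]\\
&\qquad\le n\mu V_\mu(\pi^i,Q_0^i)+6nK\mu+2m .
\end{aligned}
$$
Now add over the two players. The $\bar\ell$ terms cancel, and $\sum_iR^i(P_j^i,P_j^{-i})=1$. Since $2m\le nK\mu$ by Eq. (6),
$$
\sum_{j\le\tau}\Big[\sum_i\big(R^i(\pi^i,P_j^{-i})+4\mu V_\mu(\pi^i,P_j^i)\big)-1\Big]\le n\mu\sum_iV_\mu(\pi^i,Q_0^i)+14nK\mu .\tag{15}
$$
By the definition of $\Gamma_\mu$,
$$
\sum_iR^i(\pi^i,Q_0^{-i})-1\le\Gamma_\mu(Q_0)-\mu\sum_iV_\mu(\pi^i,Q_0^i).\tag{16}
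$$
Multiply Eq. (15) by $1/(2n)$, multiply Eq. (16) by $1-\tau/(2n)\ge\frac12$, and add. The terms $V_\mu(\pi^i,Q_0^i)$ receive a nonpositive coefficient and can be dropped. This leaves
$$
\sum_iR^i(\pi^i,Q_\tau^{-i})-1+\frac{2\mu}n\sum_i\sum_{j\le\tau}V_\mu(\pi^i,P_j^i)\le\Big(1-\frac\tau{2n}\Big)\Gamma_\mu(Q_0)+7K\mu .\tag{17}
$$
Dropping the remaining variance terms and maximizing over $\pi^1,\pi^2$ proves the first claim.

For the second claim, let $\bar P^i=\frac1n\sum_{j\le n}P_j^i$. Jensen's inequality and $Q_n^i\ge\frac12\bar P^i$ give
$$
\frac2n\sum_{j\le n}V_\mu(\pi^i,P_j^i)\ge2V_\mu(\pi^i,\bar P^i)\ge V_\mu(\pi^i,Q_n^i).
$$
Substitute this into Eq. (17) with $\tau=n$ and maximize. $\blacksquare$

**Lemma 9.** *If both learners have overhead $\kappa_m$, then with probability at least $1-\delta$, every pair of strategies played in every epoch $m$ has gap at most $43K\mu_m$.*

*Proof.* Since $\sum_m8\delta_m\le\delta$, we may assume that Eq. (14) holds for both players in all active epochs. Let $Q^{(m)}$ be the pair held at the end of epoch $m$. We show by induction that
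$$
\Gamma_{\mu_m}(Q^{(m)})\le24K\mu_m .
$$
We always have $\Gamma_\mu\le3$ and $\mathrm{Gap}\le1$. In an inactive epoch, including the first, $K\mu_m=\frac12$, so both the inductive claim and the lemma hold.

Now let epoch $m$ be active. The function $\mu\mapsto\mu/(q+\mu)$ is nondecreasing for $q\ge0$, so Eq. (7) gives
$$
\Gamma_{\mu_m}(Q^{(m-1)})\le\Gamma_{\mu_{m-1}}(Q^{(m-1)})\le24\sqrt2\,K\mu_m .
$$
Lemma 8 then gives $\Gamma_{\mu_m}(Q^{(m)})\le(12\sqrt2+7)K\mu_m\le24K\mu_m$. It also gives $\mathrm{Gap}(Q_\tau)\le(24\sqrt2+7)K\mu_m\le41K\mu_m$ throughout the epoch. Smoothing changes each of the two maxima in the gap by at most $K\mu_m$. $\blacksquare$

If round $t$ lies in epoch $m$, then $t/2\le2^m\le t+1$. Lemma 9 thus gives
$$
\mathrm{Gap}_t\le688\,\kappa_m\,m\sqrt{\frac{2K\ln(16m^2N/\delta)}t},\qquad m\le\log_2(t+1).\tag{18}
$$
Together with Lemma 7, this proves Theorem 1. $\blacksquare$

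### A.4 Short messages

Let $2^k$ be the smallest power of two that is at least $\max\{1,\rho_j\}$. The player may send $\hat\rho_j=2^k$ with probability $\rho_j/2^k$, and $\hat\rho_j=0$ otherwise. Given $\rho_j$, this message has mean $\rho_j$ and second moment at most $\rho_j+2\rho_j^2$. Hence Eq. (8) is unchanged, and the sum in Eq. (11) is at most $24nm^2+49n\le60nm^2$. The rest of the proof of Theorem 1 is unaffected.

Encode $0$ by a single zero, and $2^k$ by $k+1$ ones followed by a zero. The length is at most $1+\hat\rho_j$, whose expectation is at most two.

## B Proof of Theorem 3

We keep the notation of Appendix A, and fix one player and one active epoch.

### B.1 The noise budget

Since $\rho'_j\le1/\mu$ and $\sigma_j\ge\mu$, we have $\eta w_j\le(1/\mu+6)/240\le n$. Thus $\ln(1+\eta w_j)\le m$. The largest element of $\mathcal S$ exceeds $m$, so $s_j$ is well defined. Either $s_j=\eta$ or $s_j<2\ln(1+\eta w_j)$. As $w_j\ge6$, in both cases $s_j\le2\eta w_j$.

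Eq. (9) now gives $\sum_{j\le n}\lambda_j(z,a,s)\le4\eta^2v(a\mid x)/s^2=\nu_0(z,a,s)/2$. It follows that, pointwise,
$$
\nu_j\ge\frac{\nu_0}2>0\qquad\text{and}\qquad\sum_{j\le n}\frac{\lambda_j}{\nu_j}\le1.\tag{19}
$$
Finally, $2m/\eta=30m^2\sqrt{Kn/d}\le n^2/2$ in an active epoch, so $|\mathcal S|\le2m$.

### B.2 Regret of the playout learner

**Lemma 10.** *The playout learner has overhead $25m$.*

*Proof.* Let $Z_\nu(\pi)$ be the total weight that $\pi$ collects from the examples in Step 2 of Algorithm 2, when they are drawn with intensity $\nu$. Let $-Y(\pi)$ be the weight it collects from Step 3. Define
$$
\Phi(G,\nu)=\mathbb E\max_\pi\big\{G(\pi)+Z_\nu(\pi)-Y(\pi)\big\},
$$
where the expectation is over the fictitious examples only. Let $P(G,\nu)$ be the law of the maximizer returned by the oracle. The function $\Phi(\cdot,\nu)$ is convex, and $P(G,\nu)$ is a subgradient at $G$.

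The algorithm samples from $P_j^\circ=P(G_{j-1},\nu_{j-1})$. We first bound the regret of $P_j^+=P(G_{j-1},\nu_j)$, which is predictable, and then compare the two.

**The endpoints.** Since $\mathbb EZ_\nu(\pi)=0$ and $\mathbb EY(\pi)=128\eta^2v(\pi)$,
$$
\Phi(G_\tau,\nu_\tau)\ge G_\tau(\pi)-128\eta^2v(\pi).\tag{20}
$$
Let $\theta=1/(16m)$, so that $8\theta s\le1$ for all $s\in\mathcal S$. We use the Poisson exponential formula (Appendix D) and the bound $\cosh u-1\le u^2$ on $[0,1]$:
$$
\begin{aligned}
\ln\mathbb Ee^{\theta Z_{\nu_0}(\pi)}&=\sum_{s\in\mathcal S}\frac{8\eta^2v(\pi)}{s^2}\big(\cosh(8\theta s)-1\big)\le512\,|\mathcal S|\,\theta^2\eta^2v(\pi)\le\frac{4\eta^2v(\pi)}m,\\
\ln\mathbb Ee^{-\theta Y(\pi)}&=-(1-e^{-1})\frac{8\eta^2v(\pi)}m\le-\frac{4\eta^2v(\pi)}m .
\end{aligned}
$$
The two processes are independent, so
$$
\Phi(0,\nu_0)\le\frac1\theta\ln\sum_\pi\mathbb Ee^{\theta(Z_{\nu_0}(\pi)-Y(\pi))}\le16m\ln N.\tag{21}
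$$

**One round.** Let $\xi_j=\ln(1+\eta y_j)$, so that $G_j=G_{j-1}+\xi_je_j$ and $0\le\xi_j\le\min\{s_j,m\}$. Define
$$
f_j(u)=\Phi(G_{j-1}+ue_j,\nu_j)-\Phi(G_{j-1},\nu_j)-uP_j^+(a_j\mid x_j).
$$
This function is convex and nonnegative, with $f_j(0)=0$. The curvature term $D_j=f_j(\xi_j)$ lies in $[0,m]$. With $\varepsilon$ a uniform sign, convexity gives
$$
D_j\le\frac{f_j(8s_j)+f_j(-8s_j)}8=\frac14\,\mathbb E_\varepsilon\big[\Phi(G_{j-1}+8\varepsilon s_je_j,\nu_j)-\Phi(G_{j-1},\nu_j)\big].\tag{22}
$$

A Poisson process of intensity $\nu_{j-1}$ is the union of independent processes of intensities $\nu_j$ and $\lambda_j$. The latter has a Poisson$(1)$ number of independent points, each distributed as $(z_j,a_j,s_j)$ under $\mathbb E_j$. By Jensen's inequality over their signs, deleting all of these points except the first cannot increase the expected maximum. A first point exists with probability $1-e^{-1}\ge\frac12$, so Eq. (22) implies
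$$
\Phi(G_{j-1},\nu_{j-1})-\Phi(G_{j-1},\nu_j)\ge2\,\mathbb E_jD_j .
$$
Therefore
$$
\Phi(G_j,\nu_j)-\Phi(G_{j-1},\nu_{j-1})\le\xi_jP_j^+(a_j\mid x_j)+D_j-2\,\mathbb E_jD_j .
$$

By concavity of the logarithm, the first term on the right is at most $\ln(1+\eta y_jP_j^+(a_j\mid x_j))$. Sum over $j\le\tau$. Apply Eq. (13) to these terms and Lemma 11(b) to the $D_j$, and then use Eqs. (12), (20), and (21). With probability at least $1-3\delta_m$, for all $\pi$ and $\tau$,
$$
\begin{aligned}
\eta\sum_{j\le\tau}\big(g_j(\pi)-g_j(P_j^+)\big)&\le129\eta^2v(\pi)+16m\ln N+(m+1)\ln(1/\delta_m)+d\\
&\le129\eta^2v(\pi)+18md .
\end{aligned}\tag{23}
$$

**From $P_j^+$ to $P_j^\circ$.** These laws result from applying the same procedure to processes of intensities $\nu_j$ and $\nu_j+\lambda_j$. By data processing, the Poisson divergence formula (Appendix D), and $\lambda_j\le1$,
$$
\mathrm{KL}(P_j^\circ\,\|\,P_j^+)\le\int\Big[(\nu_j+\lambda_j)\ln\Big(1+\frac{\lambda_j}{\nu_j}\Big)-\lambda_j\Big]\le\int\frac{\lambda_j^2}{\nu_j}\le\int\frac{\lambda_j}{\nu_j}.
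$$
The base measure has total mass $K|\mathcal S|\le2mK$. By Eq. (19), these divergences sum to at most $2mK$. Gains lie in $[0,7]$, so the Pinsker and Cauchy–Schwarz inequalities give
$$
\sum_{j\le n}\big|g_j(P_j^+)-g_j(P_j^\circ)\big|\le7\sqrt{mKn}.\tag{24}
$$

**From $P_j^\circ$ to $P_j$.** Let $X_j=\frac12\mathbb E_x\|P_j(\cdot\mid x)-P_j^\circ(\cdot\mid x)\|_1\in[0,1]$. Although $g_j$ depends on $P_j$, the bound in Eq. (10) is pointwise, so $|g_j(P_j)-g_j(P_j^\circ)|\le7X_j$.

Conditionally on the history before the $n$ oracle calls, the mean of $X_j$ is at most
$$
\frac12\,\mathbb E_x\sum_a\sqrt{P_j^\circ(a\mid x)/n}\le\frac12\sqrt{K/n}.
$$
By Lemma 11(b), with probability at least $1-\delta_m$,
$$
\sum_{j\le n}\big|g_j(P_j^\circ)-g_j(P_j)\big|\le7\sqrt{Kn}+7d.\tag{25}
$$

Eqs. (23)–(25) and $\eta\le1$ bound the regret by $129\eta v(\pi)+25md/\eta+14\sqrt{mKn}$. Since $m\ge15$, this implies Eq. (14) with $\kappa_m=25m$. $\blacksquare$

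The gap bound in Theorem 3 follows from Lemma 10 and Eq. (18).

### B.3 Complexity

Each player makes $n\le t+1$ oracle calls in round $t$. All of its distributions are therefore supported on the $O(n^2)$ policies returned so far, together with the initial policy.

Given a pair $z$, we can evaluate these policies and run the recursion in Eq. (1) for both players. Enumerating the $K^2$ action pairs then gives every $\lambda_k(z,\cdot,\cdot)$, and hence $\nu_{j-1}(z,\cdot,\cdot)$, in polynomial time.

Both intensities in Algorithm 2 are at most $8v(a\mid x)\le1920n^2m^2$. We generate each process by thinning a process of this constant intensity, whose contexts are independent draws from $\mathcal D_z$. This uses $O(Kn^2m^3)$ points per oracle call in expectation, which completes the proof of Theorem 3. $\blacksquare$

## C Proof of Proposition 2

We embed the standard construction for contextual bandits [1, 4]. Let $x^1$ be uniform on $[L]$, and let $\Pi^1$ contain all $K^L\le N$ policies. Player 2 has a constant context and a single policy, and its action does not affect the reward.

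Let $\Delta=\frac16\sqrt{KL/t}\le\frac16$. For $\vartheta\in[K]^L$, player 1's reward for action $a$ in context $x$ is Bernoulli with mean $\frac12+\Delta\mathbf 1(a=\vartheta_x)$. If $\sigma$ is player 1's strategy in round $t$, then
$$
\mathrm{Gap}_t=\frac\Delta L\sum_x\big(1-\sigma(\vartheta_x\mid x)\big)\in[0,\Delta].
$$

Fix $x$ and the other coordinates of $\vartheta$. Let $\mathbb P_a$ be the law of the history before round $t$, including the algorithm's randomness, when $\vartheta_x=a$. Let $\mathbb P_0$ be this law when all actions at $x$ have mean $\frac12$. If $n_a$ counts the plays of $a$ at $x$, the chain rule gives
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0n_a\le4\Delta^2\,\mathbb E_0n_a .
$$
We also have $\sum_a\mathbb E_0n_a\le t/L$. By the Pinsker and Jensen inequalities,
$$
\frac1K\sum_a\mathbb E_a\,\sigma(a\mid x)\le\frac1K+\Delta\sqrt{\frac{2t}{KL}}\le\frac34 .
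$$
Averaging over $x$ and $\vartheta$ shows that some $\vartheta$ has $\mathbb E\,\mathrm{Gap}_t\ge\Delta/4$. Since $\mathrm{Gap}_t\le\Delta$, this instance has $\mathrm{Gap}_t\ge\Delta/8$ with probability at least $1/8$. $\blacksquare$

## D Deviation bounds

The following facts are standard.

**Lemma 11.** *Let $X_1,\dots,X_n$ be bounded and adapted to a filtration, and let $\mathbb E_j$ denote expectation given the past before $X_j$. For any $\delta'\in(0,1)$, each of the following holds with probability at least $1-\delta'$, simultaneously for all $\tau\le n$.*

*(a) $\sum_{j\le\tau}X_j\le\sum_{j\le\tau}(\mathbb E_je^{X_j}-1)+\ln(1/\delta')$.*

*(b) If $X_j\in[0,b]$ for all $j$, then $\sum_{j\le\tau}X_j\le2\sum_{j\le\tau}\mathbb E_jX_j+b\ln(1/\delta')$.*

*Proof.* For (a), apply Ville's inequality to the nonnegative martingale $\prod_{j\le\tau}e^{X_j}/\mathbb E_je^{X_j}$ and use $\ln u\le u-1$. For (b), apply (a) to $X_j/b$ and use $e^u\le1+2u$ on $[0,1]$. $\blacksquare$

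We also use two identities for Poisson processes with finite total intensity [21]. If the intensity is $\nu$ and $f$ is bounded, then
$$
\ln\mathbb E\exp\Big(\sum_{\text{points }p}f(p)\Big)=\int(e^f-1)\,\nu .
$$
The divergence between processes with positive intensities $\nu$ and $\nu'$ is $\int\big(\nu\ln(\nu/\nu')-\nu+\nu'\big)$.
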